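# Asymptotically Tight Lower Bounds on the Multiplicity of Large Elementary Trapping Sets in Regular LDPC Codes of Large Girth

Claude

*Autonomous unpublished manuscript*

## Abstract

Dehghan and Banihashemi studied the average number of trapping sets of constant size in random low-density parity-check (LDPC) codes. At such sizes, a code of large girth beats the average, because none of its trapping sets contains a cycle. We find the order of the size at which this advantage ends.

Fix degrees $d_v,d_c\ge3$ and a positive number of independent cycles, and consider the connected elementary trapping sets (ETSs) of size $a$ with that many cycles. We prove that *every* $(d_v,d_c)$-regular Tanner graph of length $n$ and girth $\omega(\log a)$ has at least $1-o(1)$ times the ensemble average number of these sets when $a/\log^2n\to\infty$. For leafless ETSs, $a/\log n\to\infty$ suffices. No expansion is assumed. Examples show that the constant $1$, the scales $\log^2n$ and $\log n$, and the order of the girth condition are best possible. Regularity is also necessary: for every irregular pair of rational degree distributions with degrees at least two, the average number of leafless single-cycle ETSs of size $a\le n^{1/3}$ can be beaten by a factor exponential in $a$.

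## I. Introduction

The error floor of an LDPC code is commonly attributed to *trapping sets* of its Tanner graph. A set of $a$ variable nodes belongs to the $(a,b)$ class if exactly $b$ check nodes have an odd number of neighbors in it. The most studied are the *elementary* trapping sets (ETSs) and the *leafless* ETSs (LETSs). For variable degree three, LETSs are the same as elementary absorbing sets.

Ensemble averages of trapping set multiplicities were studied by Milenkovic, Soljanin and Whiting [2]. Dehghan and Banihashemi [1] showed that a fixed structure with $k+1$ independent cycles appears $\Theta(n^{-k})$ times on average. For $k=0$, they evaluated the constant by attaching trees to the cycles counted in [3]. Cycles of growing length in random regular graphs were counted by Dozier and Sapir [4]. Work on individual Tanner graphs has largely addressed the smallest possible size of a trapping set [5]–[7].

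We ask how far a designer can go below the averages of [1]. We show that, for regular graphs satisfying a mild girth condition, there is nothing to gain beyond size $\log n$ for LETSs, or beyond size $\log^2n$ for ETSs. The square comes from the tree attachments of [1]: a typical ETS of size $a$ has a leafless core of size about $\sqrt a$. For sizes polylogarithmic in $n$, the girth condition is only $g\gg\log\log n$. Table I summarizes the results.

**Table I.** Smallest ratio of multiplicity to ensemble average among $(d_v,d_c)$-regular graphs of girth $g\gg\log a$. Here $d_v,d_c\ge3$ and $k\ge0$ are fixed, $a\to\infty$, $a=n^{o(1)}$, and $c>0$ is a constant.

| Type | Ratio $o(1)$ | Ratio at most $1-\Omega(1)$ | Ratio $1+o(1)$ |
|---|---|---|---|
| LETS | $a\le c\log n$ | $a=O(\log n)$, $k\ge1$ | $a\gg\log n$ |
| ETS | $a\ll\log^2n$ | $a=O(\log^2n)$ | $a\gg\log^2n$ |

The closest earlier result we know is Janzer's bound on degenerate closed walks [8, Lemma 2.5]. Lemma 4 below is a non-backtracking version of it, and quickly gives the bound for single cycles. We know of no earlier bound of this kind for several cycles.

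Whether random graphs minimize the count of one given bipartite graph is the subject of Sidorenko's conjecture, to which a counterexample was recently announced [9]. Our proof works with the total over a class and makes no claim about its individual structures. It carries out Wright's recurrence for sparse connected graphs [10] inside the given Tanner graph.

Several other ideas are borrowed. Our growth steps resemble the path and lollipop expansions of [11]. Gluing conditionally independent walks is familiar from work on Sidorenko's conjecture [12]. The entropy argument of Lemma 3 follows [13], and our use of the local lemma follows [14], [15].

Section II gives definitions. Section III states the main result and collects tools. Sections IV and V prove the bounds for LETSs and ETSs. Section VI proves tightness and treats irregular codes. Section VII gives numerical examples, and Section VIII concludes.

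## II. Definitions and Notations

Fix $d_v,d_c\ge3$ and $k\ge0$. Implied constants may depend on them, and $x\ll y$ means $x=o(y)$. Let $G$ be a $(d_v,d_c)$-regular Tanner graph without parallel edges, with $n$ variable nodes and girth $g$. Put
$$p=d_v-1,\quad q=d_c-1,\quad \mu=pq,\quad \eta=nd_v,\quad \gamma=(p-1)^2q/\eta .$$

**Trapping sets.** A set $S$ of variable nodes is an *ETS* if every check node has at most two neighbors in $S$. Its *skeleton* is the subgraph formed by $S$ and the checks with exactly two neighbors in $S$. We count only ETSs with a connected skeleton.

An ETS has *excess* $k$ if its skeleton has $|S|+k$ checks, and hence $k+1$ independent cycles. The edges at $S$ outside the skeleton are *open* and form the set $\partial S$. If $|S|=a$, their number is
$$b=\beta_k(a):=(d_v-2)a-2k .$$
An ETS is a *LETS* if its skeleton has no leaf. Repeatedly removing leaves from an ETS of excess $k$ gives a LETS of excess $k$, its *core*. We write $N^{ETS}_{(a,b)}$ and $N^{LETS}_{(a,b)}$ for the multiplicities.

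**Immersions.** A *shape* is a connected bipartite graph $F$ whose checks have degree two and whose variable nodes have degree at most $d_v$. Its size and excess are defined as for skeletons. An *immersion* $F\to G$ is a homomorphism that preserves node types and is injective on the neighbors of each node.

The *distance* between variable nodes is the number of checks on a shortest path. A non-backtracking walk with fewer than $g/4$ checks is the unique shortest path between its ends. Immersions therefore preserve distances smaller than $g/4$.

An immersion is *$r$-clean* if variable nodes at distance greater than $r$ have images at distance greater than $r$. For $1\le r<g/4$, an $r$-clean immersion is an isomorphism onto the skeleton of an ETS. An ETS is $r$-clean if the inclusion of its skeleton is.

**Walks.** Index matrices by the edges of $G$. Let $P_v(e,e')=1/p$ if $e\ne e'$ share a variable node, and $P_c(e,e')=1/q$ if $e\ne e'$ share a check. All other entries are zero. Put
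$$B=P_vP_c,\qquad Q_\ell=P_cB^{\ell-1},\qquad \kappa_\ell=q\mu^{\ell-1}.$$
The matrices $P_v,P_c,Q_\ell$ are symmetric and stochastic. Matrix norms are Frobenius norms.

An *$\ell$-link* is a non-backtracking walk $(e_0,\dots,e_{2\ell-1})$ that starts and ends at variable nodes. It has $\ell$ checks and $\ell-1$ interior variable nodes. There are $\kappa_\ell Q_\ell(e,e')$ such links with first edge $e$ and last edge $e'$.

A *closed walk* is a link whose first and last edges are distinct edges at the same variable node. There are $\mu^\ell\operatorname{tr}B^\ell$ closed walks with $\ell$ checks.

## III. Multiplicity of Trapping Sets in an Arbitrary Regular Tanner Graph

### A. Main Result

Define $u_0=1/2$ and
$$u_k=\frac{3k-2}{2}\,u_{k-1}+\frac12\sum_{i=0}^{k-1}u_iu_{k-1-i}+u_0u_{k-1}.\tag{1}$$
Thus $u_1=5/8$ and $u_2=15/8$. With $b=\beta_k(a)$, let
$$L_k(a)=\frac{u_k\gamma^k}{(3k)!}\,a^{3k-1}\mu^a,$$
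$$M_k(a)=\frac{u_k\gamma^k}{(3k)!}\,\frac{q^a}{2a}\binom{a+b-1}{a}\,\Gamma\Big(\frac{3k+1}2\Big)\Big(\frac{2pa}{p-1}\Big)^{(3k+1)/2}.$$
Proposition 1 shows that these are the ensemble averages for LETSs and ETSs.

**Theorem 1.** *For all $d_v,d_c\ge3$, $k\ge0$ and $\varepsilon>0$, there is a constant $C$ with the following property. Let $G$ be any $(d_v,d_c)$-regular Tanner graph with $n$ variable nodes and girth $g\ge C\log a$, and let $b=(d_v-2)a-2k$.*

*(i) If $a\ge C\log n$, then $N^{LETS}_{(a,b)}\ge(1-\varepsilon)L_k(a)$.*

*(ii) If $a\ge C\log^2n$, then $N^{ETS}_{(a,b)}\ge(1-\varepsilon)M_k(a)$.*

### B. Ensemble Averages

Order the edges at each variable node, and let $S$ be a LETS of size $j$ and excess $k$. An *extension* of $S$ to size $a$ has two parts. Its *pattern* is a list of $\beta_k(j)$ possibly empty $p$-ary trees with $a-j$ nodes in total, and says which edges are followed. For each of these nodes, the extension also chooses one of the $q$ other neighbors of the check that is reached.

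Each extension defines an immersion. The $1$-clean extensions correspond bijectively to the ETSs with core $S$ when $g>4$. In any Tanner graph, each such ETS comes from exactly one extension.

There are $\frac{\beta}{\beta+pi}\binom{\beta+pi}{i}$ lists of $\beta$ $p$-ary trees with $i$ nodes [17, Section 7.5]. So the number of extensions is
$$\Phi(j,a)=q^{a-j}\,\frac{\beta_k(j)}{b}\binom{b+a-j-1}{a-j},\tag{2}$$
and
$$L_k(j)\Phi(j,a)=\frac{u_k\gamma^kq^a}{(3k)!}\binom{a+b-1}{a}\frac{j^{3k-1}\beta_k(j)}{b}\prod_{i=0}^{j-1}\frac{p(a-i)}{pa-2k-1-i}.$$
The last product is $O(e^{-(p-1)j^2/(2pa)})$ for all $j\le a$, and is asymptotic to this exponential when $j=O(\sqrt a)$. Hence, for fixed $0\le x<y\le\infty$ and $a\to\infty$,
$$\frac1{M_k(a)}\sum_{x\sqrt a<j\le y\sqrt a}L_k(j)\Phi(j,a)\longrightarrow\Pr(x<\chi\le y).\tag{3}$$
Here $\chi>0$ has density proportional to $z^{3k}e^{-(p-1)z^2/(2p)}$, and the sum is restricted to $j\le a$ with $\beta_k(j)\ge0$.

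The next statement is a routine extension of the computations in [1], [2].

**Proposition 1.** *If $a\to\infty$ and $a\le n^{1/3}$, a uniformly random $(d_v,d_c)$-regular Tanner graph has $\mathbf E N^{LETS}_{(a,b)}\sim L_k(a)$ and $\mathbf E N^{ETS}_{(a,b)}\sim M_k(a)$.*

*Proof.* Match the $\eta$ variable sockets to the $\eta$ check sockets at random. Let $F$ be a leafless shape of size $j\le a$ and excess $k$. A variable node of degree $d$ can be placed, with its sockets, in at most $\eta p(p-1)^{d-2}$ ways. A check can be placed in $\eta q$ ways, and $F$ has $2(j+k)$ edges. The expected number of copies of $F$ is therefore at most
$$(1+o(1))\,\mu^j\gamma^k/|\operatorname{Aut}F|,\tag{4}$$
with equality if $F$ has maximum degree at most three.

We claim that
$$\sum_F 1/|\operatorname{Aut}F|\sim u_kj^{3k-1}/(3k)!\qquad(j\to\infty).\tag{5}$$
For $k=0$, the sum is $1/(2j)$. For $k\ge1$, suppress the nodes of degree two. This gives a connected multigraph with at most $3k$ edges, with equality exactly when it is cubic. A cubic multigraph has $\sim j^{3k-1}/(3k-1)!$ assignments of edge lengths. The others have $O(j^{3k-2})$.

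It remains to see that $u_k$ counts the connected cubic multigraphs of excess $k$ with a marked edge, weighted by their reciprocal automorphism counts. This is Wright's recurrence [10]. Deleting the marked edge gives the second term of (1) if the edge is a bridge, the third if it is a loop, and the first otherwise. This proves (5).

Given a copy of $F$ and an extension, expose all edges at the resulting variable nodes. They form an ETS with the intended skeleton with probability $1-O(a^2/n)$.

For bounded degrees $d_i,d_i'$ and $m$ edges, the probability of having no parallel edges is $\exp(-\sum d_i(d_i-1)\sum d_i'(d_i'-1)/(2m^2)+o(1))$ [18]. This tends to $e^{-\mu/2}$ both before and after the exposure. Now sum using (3)–(5). ∎

### C. Non-backtracking Walks

If Theorem 1(i) were false, there would be counterexamples with $C\to\infty$. From here to the end of Section IV, we therefore consider a sequence of graphs with $a\gg\log n$ and $g\gg\log a$. The Moore bound gives $g=O(\log n)$, so $n\to\infty$. Fix any integers $s,\sigma,t$ with
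$$\log a\ll s\ll\sigma\ll g,\qquad \log n\ll t\ll a .$$

**Lemma 1.** *Let $r\ll g$. A uniformly random immersion of a tree shape of size at most $a$ fails to be $r$-clean with probability $2^{-\Omega(g)}$.*

*Proof.* Only pairs $u,v$ at distance at least $g/4$ matter. The path from $v$ to $u$ maps to a uniformly random link. Condition on all of it except the last $h=\lceil g/4\rceil-1$ steps between variable nodes. The $\mu^h$ continuations have distinct ends, and only $2^{O(r)}$ nodes lie within distance $r$ of the image of $v$. Sum over the at most $a^2$ pairs. ∎

**Lemma 2.** *(i) Every eigenvalue $\theta$ of $B$ with $|\theta|>1/2$ is real and positive. For $j\ge1$, we have $\|B^j\|^2=O(j^2)\sum_\theta|\theta|^{2j}$.*

*(ii) If $f:E(G)\to[0,1]$ has mean $\bar f$, then $\eta^{-1}\langle f,Q_\ell f\rangle\ge\bar f^{\,2}-O(\ell2^{-\ell})$.*

*Proof.* The matrices $P_v$ and $P_c$ have eigenvalues $\{1,-1/p\}$ and $\{1,-1/q\}$, so each is an affine function of an orthogonal projection. Any two orthogonal projections split the space orthogonally into common invariant lines and common invariant planes on which both have rank one [19]. We may take the constants as one of the lines. On a line, either $P_v=P_c=1$ or $|B|\le1/2$.

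On a plane, $\det B=1/\mu$ and $\operatorname{tr}B\ge-1/p-1/q$. The two eigenvalues $\theta_1,\theta_2$ are thus both positive, or both of modulus at most $1/2$. Put $\psi_j=\sum_{i=0}^j\theta_1^i\theta_2^{j-i}$. By the Cayley–Hamilton theorem,
$$B^j=\psi_{j-1}B-\mu^{-1}\psi_{j-2}I .$$
Since $\max|\theta_i|\ge\mu^{-1/2}$, this proves (i).

If both moduli are at most $1/2$, then $Q_\ell=P_v^{-1}B^\ell$ has norm $O(\ell2^{-\ell})$ on the plane. If both eigenvalues are positive, then on the plane
$$\operatorname{tr}Q_\ell=(1-1/q)\psi_{\ell-1}+(p-1)\mu^{-1}\psi_{\ell-2}\ge0 .$$
The least eigenvalue is then at least $-|\det Q_\ell|^{1/2}\ge-2^{1-\ell}$. Splitting $f$ into its mean and the remainder gives (ii). ∎

**Lemma 3.** *Fix $D$, and write $e\approx e'$ if the variable ends of $e,e'$ are within distance $D$. Let $R$ be a product of $h\ge2$ factors alternating between $P_v$ and $P_c$. Then*
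$$\frac1\eta\sum_{e\approx e'}\|R(\cdot,e)-R(\cdot,e')\|_1=O_D\big(\sqrt{\log n/h}\big),$$
*and the same holds for rows.*

*Proof.* Continue the alternation. Let $T_j$ be the $j$th factor and $R_j=T_1\cdots T_j$. Let $e_0,e_1,\dots$ be the Markov chain with these transitions and a uniform start. Put
$$\Delta_j=I(e_0;e_j\mid e_{j+1})=I(e_0;e_j)-I(e_0;e_{j+1}).$$
These numbers sum to at most $\log\eta$. Data processing gives $\Delta_{j+2}\le I(e_2;e_{j+2}\mid e_{j+3})=\Delta_j$. Hence $\Delta_j\le2\log\eta/j$, and Pinsker's inequality gives
$$\frac1\eta\sum_{z,z'}T_{j+1}(z,z')\,\|R_j(\cdot,z)-R_{j+1}(\cdot,z')\|_1\le\sqrt{2\Delta_j}.$$
Two edges at a node can both be compared with a third edge at that node. Taking $j=h$ and $j=h-1$ proves the claim for pairs of edges that share a node of either type. The triangle inequality extends it to distance $D$. For rows, apply the result to $R^\top$. ∎

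For a set $X$ of variable nodes, obtain $\tilde P_v,\tilde P_c$ by deleting the rows and columns of the edges at $X$. Put $B_X=\tilde P_v\tilde P_c$ and $H_j=\|B_X^j\|^2$. Then $\eta\ge H_0\ge H_1\ge\cdots$.

**Lemma 4.** *Assign to each variable node $x$ a set $Z(x)$ of at most $2^\sigma$ variable nodes. Call a closed walk with variable nodes $x_0,\dots,x_{\ell-1}$ obstructed if $x_i\in Z(x_{i'})$ for two indices at cyclic distance at least $\sigma$. If $2\sigma\le\ell\le a$, the number of obstructed closed walks that avoid $X$ is*
$$O(a^22^{-\sigma/2})\,\mu^\ell H_{\lfloor\ell/2\rfloor-\sigma}.$$

*Proof.* Let $j=\lfloor\ell/2\rfloor$. By rotation and reflection, at the cost of a factor $O(a^2)$, we may fix $i=0$ and $i'\in[\sigma,j]$. The number of such walks is $\mu^\ell\sum_{e,z}W(e,z)B_X^{\ell-j}(z,e)$, where
$$W(e,z)=\sum_{e'}B_X^\sigma(e,e')\,B_X^{j-\sigma}(e',z)\,\pi(e,e',z).$$
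Here $e,e',z$ are the edges that enter $x_0,x_\sigma,x_j$. The factor $\pi$ is the fraction of the walks from $e'$ to $z$ for which $Z(x_{i'})$ contains the variable end of $e$.

We have $\sum_e\pi(e,e',z)\le d_v2^\sigma$. By the girth, the entries of $B_X^\sigma$ are at most $\mu^{-\sigma}\le4^{-\sigma}$. Its row sums are at most one. Cauchy–Schwarz now gives
$$\|W\|^2\le\sum_{e,e',z}B_X^\sigma(e,e')\,B_X^{j-\sigma}(e',z)^2\,\pi(e,e',z)\le d_v2^{-\sigma}H_{j-\sigma}.$$
Apply Cauchy–Schwarz again, and use $H_{\ell-j}\le H_{j-\sigma}$. ∎

If every $Z(x)$ contains the ball of radius $s$ around $x$, each unobstructed closed walk traces an $s$-clean cycle.

## IV. Lower Bound on the Multiplicity of LETS Structures

This section proves the following statement, which implies Theorem 1(i).

**Proposition 2.** *If $a\gg\log n$ and $\log a\ll s\ll g$, there are at least $(1-o(1))L_k(a)$ $s$-clean LETSs of size $a$ and excess $k$.*

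### A. Structures with One Cycle

Let $\tau=\sum_\theta|\theta|^a\ge1$. By Lemma 2, $\operatorname{tr}B^a=\tau-O(\eta2^{-a})\sim\tau$. Take $X=\emptyset$. Lemma 2 and Hölder's inequality give
$$H_{\lfloor a/2\rfloor-\sigma}\le O(a^2)\,\eta^{(2\sigma+1)/a}\,\tau=2^{o(\sigma)}\tau .$$
Apply Lemma 4 with $Z(x)$ the ball of radius $s$. All but $o(\mu^a\tau)$ closed walks trace $s$-clean cycles. There are therefore $(1-o(1))\tau\mu^a/(2a)$ such cycles, which settles $k=0$.

### B. Graphs with Many Rich Nodes

Now let $k\ge1$. We distinguish two cases, according to whether many nodes lie on unusually many short cycles. If they do, a single shape already exceeds the ensemble average of the whole class.

**Lemma 5.** *For each fixed $i\ge2$, there is a constant $\nu_i$ with the following property. Let $A$ be a set of at least $\eta a^{-4}$ edges, and let $m=\Theta(a)$. There is a tree shape of size $m$, with $i$ leaves and degrees at most three, such that at least an $a^{-\nu_i}$ fraction of its immersions map every leaf edge into $A$.*

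*Proof.* For $i=2$, take a path and apply Lemma 2(ii) to the indicator of $A$. This gives $\nu_2=9$.

For $i>2$, take the tree for $i-1$ of size $\lfloor m/3\rfloor$, and choose a variable node $v$ of degree two in it. Add a third edge at $v$. Let $f(e)$ be the probability of success given that this edge maps to $e$, so that $\bar f\ge a^{-\nu_{i-1}}$.

Join two copies of the tree at their nodes $v$ by a path with $\ell$ checks. The probability of success is $\eta^{-1}\langle f,Q_\ell f\rangle$. In the second copy, keep only a path from $v$ to one leaf. This leaves $i$ leaves and does not lower the probability. Choose $\ell\ge m/3$ to make the size $m$. Lemma 2(ii) gives $\nu_i=2\nu_{i-1}+1$. ∎

Put $K=a^{\nu_{k+1}+3k}$. On a cycle through $x$, call a variable node *remote* if its distance from $x$ along the cycle is at least $\sigma$.

An edge $e$ with variable end $x$ is *$\ell$-rich* if there is a family of at least $K\mu^\ell/n$ $s$-clean cycles of size $\ell$ such that:

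- every cycle of the family passes through $x$ and does not use $e$;
- no node is remote on more than a $2^{-\sigma/2}$ fraction of the family.

Let $X$ be the set of variable ends of edges that are $\ell$-rich for some $\ell\le2t$. By passing to subsequences, we may treat the cases $|X|>n/a^2$ and $|X|\le n/a^2$ separately.

*Proof of Proposition 2 when $|X|>n/a^2$.* For some $\ell\le2t$, at least $\eta a^{-4}$ edges are $\ell$-rich. Apply Lemma 5 to these edges, with $k+1$ leaves and $m=a-(k+1)(\ell-1)$. The resulting tree $\mathcal T$ has $\Theta(n\mu^m)$ immersions. By Lemma 1, $\Omega(a^{-\nu_{k+1}}n\mu^m)$ of them are $3\sigma$-clean and have all leaf edges $\ell$-rich.

Fix one of these. At each leaf, attach an independent, uniformly chosen cycle from the family of the leaf edge. This is an immersion of a leafless shape of size $a$ and excess $k$.

To check that it is $s$-clean, we need only consider pairs at distance at least $g/4$ that do not lie on the same cycle.

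- Suppose neither node is remote. Their nearest nodes in $\mathcal T$ are more than $3\sigma$ apart, both in $\mathcal T$ and in $G$. The images of the pair are then more than $\sigma$ apart.
- Suppose one node is remote. Its cycle is independent of the image of the other node. All such pairs together cause a violation with probability at most $a\,2^{O(s)-\sigma/2}=o(1)$.

Each LETS arises $O(1)$ times, since the image of $\mathcal T$ is the union of its bridges. The number obtained is
$$\Omega\big(a^{-\nu_{k+1}}n\mu^m(K\mu^\ell/n)^{k+1}\big)=\Omega(a^{3k}\mu^an^{-k})\gg L_k(a).\qquad∎$$

### C. Graphs with Few Rich Nodes

Assume now that $|X|\le n/a^2$. We first show that, outside a small set, few immersions fail to be clean.

**Lemma 6.** *There is a set $Y$ of $O(n/a^2)$ variable nodes such that any two variable nodes are joined by at most $a^{O(1)}\mu^{2t}/n$ $2t$-links that avoid $Y$.*

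*Proof.* We claim that $H_t=O(K)$, and may assume $H_t>1$. Choose $j\in[0,t]$ to maximize $(13/12)^jH_j$. Then $j\ge t-O(\log n)\ge\sigma$, and
$$H_{j-i}\le(13/12)^iH_j\qquad(0\le i\le j).\tag{6}$$

The matrix $Q=\tilde P_cB_X^{j-1}$ is symmetric, with $\|Q\|^2\le H_{j-1}$ and $\|\tilde P_vQ\|^2=H_j$. The eigenvalues of $\tilde P_v$ are still $1$ and $-1/p$, and both satisfy $(1-z)^2\le3(1-z^2)$. Hence $\|\tilde P_vQ-Q\|^2\le3(H_{j-1}-H_j)$. It follows that
$$\operatorname{tr}B_X^{2j}=H_j-\tfrac12\|\tilde P_vQ-Q\tilde P_v\|^2\ge H_j-6(H_{j-1}-H_j)\ge H_j/2.\tag{7}$$

Let $e$ be an edge at a node $x\notin X$. Start with all $s$-clean cycles of size $2j$ that pass through $x$ and do not use $e$. As long as at least $K\mu^{2j}/n$ remain, some node is remote on more than a $2^{-\sigma/2}$ fraction of them. Record that node and discard those cycles. This stops after $O(a2^{\sigma/2})$ steps.

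Let $Z(x)$ consist of the ball of radius $s$ around $x$ and the nodes recorded for the edges at $x$. Then $|Z(x)|\le2^\sigma$. Consider an unobstructed closed walk with $2j$ checks that starts at $x\notin X$. It traces an $s$-clean cycle that was not discarded for an unused edge at $x$. There are thus at most $2\eta K\mu^{2j}/n$ such walks. By (6), (7) and Lemma 4,
$$H_j/2\le2d_vK+O(a^22^{-\sigma/2})(13/12)^\sigma H_j=2d_vK+o(H_j).$$
Hence $H_t\le H_j=O(K)$.

Form $Y$ by adding to $X$ the variable ends of the edges whose row or column in $B_X^t$ has squared norm above $a^2K/n$. There are $O(n/a^2)$ such edges. Between the remaining edges, the entries of $B_X^{2t}$ are at most $a^2K/n$ by Cauchy–Schwarz. ∎

Call a shape *long* if each of its cycles has at least $4(k+1)t$ checks.

**Lemma 7.** *Let $0\le i\le k$ and $m\le a$. The long leafless shapes of size $m$ and excess $i$ have, in total, $o(L_i(m))$ immersions that avoid $Y$ and are not $s$-clean.*

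*Proof.* There are $a^{O(1)}$ choices for the shape $F$, up to isomorphism, and for a violating pair $u,v$.

At most $2k$ nodes of $F$ have degree above two. Every cycle therefore contains a path with $2t$ checks whose interior avoids these nodes and $u,v$. Delete the interior of such a path, and repeat until a tree remains. This takes $i+1$ deletions.

The tree has $O(n\mu^{m-2t(i+1)})$ immersions. By Lemma 1, only a $2^{-\Omega(g)}$ fraction of them bring $u,v$ within distance $s$. Lemma 6 bounds the number of ways to restore each path. The total is $a^{O(1)}2^{-\Omega(g)}\mu^mn^{-i}=o(L_i(m))$. ∎

Call a LETS *admissible* if it is $s$-clean, avoids $Y$, and has a long skeleton. The next lemma is the main step.

**Lemma 8.** *Let $0\le i\le k$ and $t\ll m\le a$. Put $L=L_i(m)$ and $\alpha=2^{-i}$. There are weights $w(S)\ge0$ on the admissible LETSs of size $m$ and excess $i$ such that*
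$$\sum_Sw(S)=(1-o(1))L,\qquad\sum_Sw(S)^{1+\alpha}\le L,\qquad\sum_{S:\,e\in\partial S}w(S)\le\frac{\beta_i(m)L}{\eta}\ \text{ for all }e.\tag{8}$$

*Proof.* Summing the third condition over $e$ gives $\sum w\le L$. By Hölder's inequality, the second condition then also holds for every smaller $\alpha\ge0$. It suffices to prove the last two conditions up to a factor $1+o(1)$, and then rescale.

We use induction on $i$. Put $m_0=\lceil\sqrt{mt}\rceil$. The induction hypothesis holds along every permitted sequence of sizes, so it holds uniformly for sizes in $[m_0,m]$.

*Step 1: weights on links.* Let $\ell\ge m_0$. Write $Q_\ell=RTR^\top$, where $R$ is an alternating product of $\ell-1$ factors and $T\in\{P_v,P_c\}$. For nonempty edge sets $A,A'$, let $f,f'$ be the averages of the rows of $R$ over $A$ and over $A'$.

The number of $\ell$-links from $A$ to $A'$ with middle edges $z=e_{\ell-1}$ and $z'=e_\ell$ is $\kappa_\ell|A||A'|f(z)T(z,z')f'(z')$. Give each of them the weight
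$$\xi=\frac1{\eta\max\{f(z),f'(z')\}},\qquad\text{and put}\quad\Lambda=\frac{\kappa_\ell|A||A'|}{\eta}.$$
Summation gives
$$\sum\xi=\Lambda\Big(1-\frac12\sum_{z,z'}T(z,z')|f(z)-f'(z')|\Big),\qquad\sum\xi^2\le\Lambda.\tag{9}$$
In particular, $\sum\xi^{1+\alpha}\le\Lambda$.

Since $\xi\le1/(\eta f'(z'))$, the marginal of $\xi/\Lambda$ on $(e_0,\dots,e_\ell)$ is at most the law of a random non-backtracking walk started uniformly in $A$. The same holds from the other end.

For fixed $D$, put
$$\epsilon(e)=\sum_{z,z'}T(z,z')|R(e,z)-R(e,z')|+\max_{e'\approx e}\|R(e,\cdot)-R(e',\cdot)\|_1 .$$
By Lemma 3, the mean of $\epsilon$ over all edges is $o(1)$.

*Step 2: candidates.* A *candidate* is an immersion of a long leafless shape of size $m$ and excess $i$, together with the way it was built. We build candidates in batches. Each batch has a nominal total $\Omega$ and satisfies:

- **(a)** Its weights sum to $(1-o(1))\Omega$.
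- **(b)** The $(1+\alpha)$th powers of its weights sum to at most $\Omega$.
- **(c)** After division by $\Omega$, the marginal on each old LETS is at most its own normalized weight $w/L$. The marginal on the two edges at each new variable node is at most the uniform distribution on ordered pairs of distinct edges sharing a variable node.

*Cycles ($i=0$).* For every ordered pair $e\ne e'$ at a variable node, take the $m$-links with $A=\{e\}$ and $A'=\{e'\}$, with weights $\xi$. Here $\Omega=\eta p\Lambda=\mu^m$. The relative loss in (9) is at most $\epsilon(e)$, so Step 1 gives (a)–(c).

*Ears ($i\ge1$).* Let $m_0\le j\le m-m_0$, $\ell=m-j+1$ and $\beta=\beta_{i-1}(j)$. Take an old LETS $S$ of size $j$ and excess $i-1$, and an $\ell$-link with $A=A'=\partial S$. Give the pair the weight $w(S)\xi$. Here
$$\Omega=L_{i-1}(j)\,\frac{\beta^2\kappa_\ell}{\eta}\sim\frac{u_{i-1}\,j^{3i-2}}{(3i-3)!}\,\gamma^i\mu^m.\tag{10}$$
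Properties (b) and (c) follow from (8) and Step 1. The relative loss in (9) is at most the average of $\epsilon$ over $\partial S$. By the third condition in (8), these losses total $o(\Omega)$.

We must also discard the links whose first and last edges coincide, since they do not give immersions. Those that start and end with $e$ have total $\xi$-weight at most
$$\frac\Lambda\beta\sum_z\frac{R(e,z)^2}{\beta f(z)}.$$
Take $D>2k$. All but at most $2k$ nodes of $S$ have an open edge, so there are $D'=D-2k$ distinct open edges $e^{(1)},\dots,e^{(D')}\approx e$. Then
$$R(e,z)\le\frac{\beta f(z)}{D'}+\frac1{D'}\sum_h|R(e,z)-R(e^{(h)},z)|.$$
Multiply by $R(e,z)/(\beta f(z))\le1$ and sum over $z$. The discarded weight for $e$ is at most $(\Lambda/\beta)(1/D'+\epsilon(e))$. The total loss is at most $(1/D'+o(1))\Omega$ for every fixed $D$, and so is $o(\Omega)$. This proves (a).

*Joins ($i\ge1$).* Let $i_1+i_2=i-1$ with $i_1,i_2\ge0$. Let $j_1,j_2\ge m_0$ with $j_1+j_2\le m-m_0$, and put $\ell=m-j_1-j_2+1$. Take old LETSs $S_h$ of size $j_h$ and excess $i_h$, for $h=1,2$, and an $\ell$-link from $\partial S_1$ to $\partial S_2$. Give the triple the weight $w_1(S_1)w_2(S_2)$. Here
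$$\Omega=\frac{\kappa_\ell}{\eta}\prod_{h=1}^2\beta_{i_h}(j_h)L_{i_h}(j_h)\sim\gamma^i\mu^m\prod_{h=1}^2\frac{u_{i_h}\,j_h^{3i_h}}{(3i_h)!}.\tag{11}$$
Let $y_h(e)\in[0,1]$ be the ratio of the two sides of the third condition in (8) for $w_h$. Its mean is $1-o(1)$. The total weight is $\Omega\,\eta^{-1}\langle y_1,Q_\ell y_2\rangle$, so the inequality $yy'\ge y+y'-1$ gives (a). The bounds $y_h\le1$ give (c). By Cauchy–Schwarz, (c), and $2\alpha\le2^{-i_h}$,
$$\sum(w_1w_2)^{1+\alpha}\le\prod_{h=1}^2\Big(\frac{\Omega}{L_{i_h}(j_h)}\sum_{S}w_h(S)^{1+2\alpha}\Big)^{1/2}\le\Omega .$$
This is (b).

*Step 3: coefficients.* For $i=0$, give each candidate the coefficient $1/(2m)$. For $i\ge1$, give each candidate the coefficient $1/(6i)$, and add $1/(3i)$ for joins with $i_2=0$.

The coefficients of the clean candidates that produce a given LETS sum to at most one. This is clear for $i=0$. For $i\ge1$, the nodes of degree at least three cut the skeleton into at most $3i$ paths, possibly closed, which we call *threads*. Charge $1/(6i)$ to the link of the candidate, and charge the additional $1/(3i)$ to the cycle $S_2$.

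- A thread that is a bridge is charged by at most two joins.
- A closed thread at a node of degree three is charged by at most one join, as its cycle $S_2$.
- Any other thread is charged by at most two ears.

Each thread thus receives at most $1/(3i)$.

The nominal totals, multiplied by their coefficients, sum to $(1+o(1))L$. This is clear for $i=0$. For $i\ge1$, summing (10) and (11) over the sizes gives
$$(1+o(1))\frac{m^{3i-1}\gamma^i\mu^m}{3i\,(3i-1)!}\Big(\frac{3i-2}2u_{i-1}+\frac12\sum_{i_1+i_2=i-1}u_{i_1}u_{i_2}+u_0u_{i-1}\Big),$$
and the bracket equals $u_i$ by (1).

*Step 4: removing bad candidates.* By (c), the candidates that meet $Y$ carry at most a fraction $m|Y|/n=o(1)$ of each nominal total.

An immersion of a shape corresponds to $O(1)$ candidates. By Lemma 7, only $o(L)$ of the remaining candidates fail to be $s$-clean. By (b) and Hölder's inequality, their weights times their coefficients sum to at most
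$$O(L)^{1/(1+\alpha)}\,o(L)^{\alpha/(1+\alpha)}=o(L).$$

Let $w(S)$ be the sum of coefficient times weight over the surviving candidates that produce $S$. The first condition in (8) follows from (a). The second follows from (b) and convexity, because the coefficients for $S$ sum to at most one.

Finally, an open edge of $S$ is either open in an old LETS or incident to a new variable node. By (c), a given edge is open with weight at most $(p-1)m\,\Omega/\eta$ in each batch. Since $\beta_i(m)\sim(p-1)m$, the third condition follows. ∎

*Proof of Proposition 2 when $|X|\le n/a^2$.* Take $i=k$ and $m=a$ in Lemma 8. By Hölder's inequality, the support of $w$ has size at least
$$\Big(\sum w\Big)^{1+1/\alpha}\Big(\sum w^{1+\alpha}\Big)^{-1/\alpha}\ge(1-o(1))L_k(a).\qquad∎$$

## V. Lower Bound on the Multiplicity of ETS Structures

*Proof of Theorem 1(ii).* It suffices to consider a sequence with $a\gg\log^2n$ and $g\gg\log a$. Choose $s$ with $\log a\ll s\ll g$, and fix $0<x<y<\infty$. By Proposition 2, there are at least $(1-o(1))L_k(j)$ $s$-clean LETSs of size $j$ and excess $k$, uniformly for $x\sqrt a<j\le y\sqrt a$.

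Fix such a core and a pattern, and make the $a-j$ choices independently and uniformly. We show that the extension is $1$-clean with probability $1-o(1)$.

Put $h=\lfloor s/3\rfloor$, and call the distance from the core the *depth*. Let $u,v$ be at distance at least $g/4$ in the shape, with $u$ at least as deep as $v$.

- Suppose $u$ has depth at most $h$. The nearest core nodes to $u$ and $v$ are more than $s$ apart in the core, and hence in $G$. So the images of $u,v$ are more than $s-2h>1$ apart.
- Otherwise, let $u'$ be the ancestor $h$ levels above $u$. The node $v$ is not a descendant of $u'$, since it would then be within $2h$ of $u$. Condition on the choices leading to $u'$ and to $v$. The remaining $q^h$ choices give distinct images of $u$. Only $O(1)$ of these are within distance one of the image of $v$.

The probability of failure is $O(a^22^{-h})=o(1)$. Hence each core lies in $(1-o(1))\Phi(j,a)$ ETSs of size $a$ that have it as their core. By (3),
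$$\liminf N^{ETS}_{(a,b)}/M_k(a)\ge\Pr(x<\chi\le y).$$
Let $x\to0$ and $y\to\infty$. ∎

## VI. Tightness of the Bounds in Regular and Irregular Graphs

**Lemma 9.** *Consider bounded node degrees and a bounded number of socket types. Suppose each type has $\Theta(n)$ sockets, equally many on both sides. Match each type independently and uniformly. There is a constant $c>0$ such that, for large $n$, the girth exceeds $2\lfloor c\log n\rfloor$ with positive probability. Conditioning on this event multiplies the probability of any given partial matching with $O(n^{1/3})$ edges by at most $1+o(1)$.*

*Proof.* Let $\mathcal M$ be a partial matching. Let $\mathcal N$ be the event that no member of a given family of partial matchings occurs, where no member shares a socket with $\mathcal M$.

Take any type-respecting matching $\mathcal M'$ of the same variable sockets as $\mathcal M$. Some type-preserving permutation of the check sockets of $\mathcal M\cup\mathcal M'$ takes $\mathcal M$ to $\mathcal M'$. When it is applied to a configuration containing $\mathcal M$, every edge it creates uses a socket of $\mathcal M$. So $\Pr(\mathcal M\cap\mathcal N)\le\Pr(\mathcal M'\cap\mathcal N)$. Summing over $\mathcal M'$ gives $\Pr(\mathcal M\mid\mathcal N)\le\Pr(\mathcal M)$.

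Let the bad events be the possible cycles with at most $c\log n$ checks, including parallel edges. Call two events neighbors if they share a socket. Given the inequality above, the lopsided local lemma [15] applies in the following form. If $\Pr(A)\le x_A\prod_{A'\sim A}(1-x_{A'})$ for all bad $A$, with $x_A<1$, then $A$ has probability at most $x_A$ conditional on avoiding any set of other bad events.

For small $c$, the bad events at a given socket have total probability at most $2^{O(c\log n)}/n\le n^{-1/2}$. We may thus take $x_A=2\Pr(A)$, and all bad events are avoided with positive probability. Conditional on this, $\mathcal M$ has probability at most
$$\Pr(\mathcal M)\prod_{A\sim\mathcal M}(1-x_A)^{-1}=(1+o(1))\Pr(\mathcal M).\qquad∎$$

### A. Regular Graphs

**Theorem 2.** *Fix $d_v,d_c\ge3$ and $k\ge0$. Let $a\to\infty$, $a\le n^{1/3}$, $d_c\mid nd_v$ and $b=\beta_k(a)$. With $c$ as in Lemma 9, a uniformly random $(d_v,d_c)$-regular Tanner graph of girth greater than $2\lfloor c\log n\rfloor$ satisfies the following.*

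*(i) $\mathbf E N^{LETS}_{(a,b)}\le(1+o(1))L_k(a)$ and $\mathbf E N^{ETS}_{(a,b)}\le(1+o(1))M_k(a)$.*

*(ii) If $a\le c\log n$, then $N^{LETS}_{(a,b)}=0$. If $k\ge1$ and $a=O(\log n)$, then $\mathbf E N^{LETS}_{(a,b)}\le(1-\Omega(1))L_k(a)$.*

*(iii) If $a=O(\log^2n)$, then $\mathbf E N^{ETS}_{(a,b)}\le(1-\Omega(1))M_k(a)$. If $a\ll\log^2n$, then $\mathbf E N^{ETS}_{(a,b)}=o(M_k(a))$.*

*Proof.* By Lemma 9, the upper bound (4) remains valid. A core of size $j$ is the core of at most $\Phi(j,a)$ ETSs of size $a$. Now (3) and (5) give (i).

A shape that has a cycle with at most $c\log n$ checks has no copy. This gives the first claim of (ii). For the second, fix a connected cubic multigraph of excess $k$ that has a loop. If $a=O(\log n)$, a fraction $\Omega(1)$ of its length assignments give the loop at most $c\log n$ checks. This removes a fraction $\Omega(1)$ of the sum (5).

For (iii), all core sizes $j\le c\log n$ are absent. Apply (3). ∎

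When $a=n^{o(1)}$, these graphs have $g\gg\log a$. Theorems 1 and 2 therefore give Table I.

**Remark 1.** The order of the girth condition cannot be lowered. Lemma 9 gives a regular Tanner graph of girth $\Omega(\log a)$ with fewer than $a$ variable nodes. A disjoint union of any number of its copies has no connected trapping set of size $a$.

### B. Irregular Graphs

Let $\lambda(x)=\sum\lambda_ix^{i-1}$ and $\rho(x)$ be edge degree distributions, and put $\mu=\lambda'(1)\rho'(1)$. The computation in Proposition 1, summed over node degrees, shows that the usual ensemble has on average $\sim\mu^a/(2a)$ single-cycle LETSs of size $2\le a\le n^{1/3}$.

Correlations between node degrees were used in [16] to improve erasure thresholds. They also reduce this count.

**Theorem 3.** *Let $\lambda,\rho$ be polynomials with rational coefficients and node degrees at least two, not both monomials. There is $\vartheta<\mu$ such that, for all large $n$ in an arithmetic progression and each $a\le n^{1/3}$, some Tanner graph of length $n$ with these distributions and girth $\Omega(\log n)$ has $O(\vartheta^a)$ cycles of length $2a$.*

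*Proof.* The two sides play symmetric roles in the argument, so assume that $\lambda$ is not a monomial. The type of a variable socket is the degree of its node.

Take an urn with $J$ balls, of which $J\lambda_i$ have type $i$, where $J$ is at least the largest check degree. Among the checks of each degree, assign each sequence of socket types with the frequency it has under sampling without replacement. This is possible when $n$ is suitably divisible.

The number of ordered pairs of distinct sockets at a common check with types $(i,i')$ is then $\eta\rho'(1)\lambda_iP(i,i')$. Here $\eta$ is the number of edges, and
$$P(i,i')=\frac{J\lambda_{i'}-\delta_{ii'}}{J-1}.$$
The corresponding number at variable nodes of degree $i$ is $\eta\lambda_i(i-1)$. Each side has $\eta\lambda_i$ sockets of type $i$.

Match each type at random, and condition on the girth as in Lemma 9. With $U=\operatorname{diag}(i-1)$, the expected number of cycles of length $2a$ is at most
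$$(1+o(1))\,\rho'(1)^a\operatorname{tr}\big((PU)^a\big)/(2a).$$

The matrix $P$ is nonnegative and self-adjoint in $L^2(\lambda)$. So the spectral radius of $PU$ is
$$\max_{f\ne0}\ \frac{(\mathbf E f)^2-\operatorname{Var}(f)/(J-1)}{\mathbf E[f(i)^2/(i-1)]},\qquad i\sim\lambda .$$
By Cauchy–Schwarz, $(\mathbf Ef)^2\le\lambda'(1)\,\mathbf E[f^2/(i-1)]$. Equality requires $f(i)\propto i-1$, and then $\operatorname{Var}(f)>0$. The maximum is therefore less than $\lambda'(1)$. Let $\vartheta$ be $\rho'(1)$ times this maximum. ∎

## VII. Numerical Examples

For $(3,6)$-regular codes, $\mu=10$ and $\gamma=5/(3n)$. Suppose $a\gg\log n$ and $g\gg\log a$. Up to a factor $1-o(1)$, every such code has at least
$$\frac{10^a}{2a},\qquad\frac{25\,a^2\,10^a}{144\,n},\qquad\frac{25\,a^5\,10^a}{3456\,n^2}$$
elementary absorbing sets in the classes $(a,a)$, $(a,a-2)$ and $(a,a-4)$, respectively.

As a check on (2), take $k=0$, constant $a$ and girth six. Summing $L_0(j)\Phi(j,a)$ gives
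$$\frac{q^a}{2a}\sum_{j=3}^ap^j\binom{pa-j-1}{a-j}.$$
For $a=5$, this is $72\,500$ for $(3,6)$ codes and $4\,265\,616.6$ for $(4,8)$ codes. Both agree, up to rounding, with the values obtained in [1] by summing over partitions.

## VIII. Conclusion

Among regular Tanner graphs with degrees at least three and girth $\omega(\log a)$, the ensemble average is asymptotically the minimum multiplicity of each class of connected ETSs of fixed excess once $a\gg\log^2n$. For LETSs, the same holds once $a\gg\log n$. Below these scales, raising the girth reduces the multiplicity. For irregular degree distributions, the average number of cycles is not the minimum.

The constant $C$ in Theorem 1 was not made explicit, so the theorem gives no numerical guarantee at practical block lengths. It also leaves open whether an individual structure within a class can be rarer than its own ensemble average.

## References

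[1] A. Dehghan and A. H. Banihashemi, "Asymptotic average multiplicity of structures within different categories of trapping sets, absorbing sets and stopping sets in random regular and irregular LDPC code ensembles," arXiv:1705.06798.

[2] O. Milenkovic, E. Soljanin, and P. Whiting, "Asymptotic spectra of trapping sets in regular and irregular LDPC code ensembles," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[3] A. Dehghan and A. H. Banihashemi, "On the Tanner graph cycle distribution of random LDPC, random protograph-based LDPC, and random quasi-cyclic LDPC code ensembles," arXiv:1701.02379.

[4] B. Dozier and J. Sapir, "Simple vs non-simple loops on random regular graphs," arXiv:2209.11218.

[5] F. Amirzade and M.-R. Sadeghi, "Analytical lower bounds for the size of elementary trapping sets of variable-regular LDPC codes with any girth and irregular ones with girth 8," arXiv:1706.01703.

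[6] A. Dehghan and A. H. Banihashemi, "From cages to trapping sets and codewords," arXiv:1711.10539.

[7] Z. Zhao, H. Xiong, Z. Ye, L. Li, and G. Yan, "Turán-theoretic bounds on several elementary trapping sets in LDPC codes," arXiv:2604.12332.

[8] O. Janzer, "Rainbow Turán number of even cycles, repeated patterns and blow-ups of cycles," arXiv:2006.01062.

[9] OpenAI, "A counterexample to Sidorenko's conjecture," preprint, github.com/openai/math, Sept. 2026.

[10] E. M. Wright, "The number of connected sparsely edged graphs," Parts I and II, *J. Graph Theory*, vols. 1–2, 1977–1978.

[11] Y. Hashemi and A. H. Banihashemi, "New characterization and efficient exhaustive search algorithm for elementary trapping sets of variable-regular LDPC codes," arXiv:1510.04954.

[12] D. Conlon, J. H. Kim, C. Lee, and J. Lee, "Some advances on Sidorenko's conjecture," *J. London Math. Soc.*, vol. 98, 2018.

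[13] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, vol. 43, 2015.

[14] L. Lu and L. A. Székely, "A new asymptotic enumeration technique: the Lovász Local Lemma," arXiv:0905.3983.

[15] P. Erdős and J. Spencer, "Lopsided Lovász local lemma and Latin transversals," *Discrete Appl. Math.*, vol. 30, 1991.

[16] H.-W. Yu, C.-E. Lee, R. Zhang, C.-S. Chang, and D.-S. Lee, "Degree-degree correlated low-density parity-check codes over a binary erasure channel," arXiv:2211.07085.

[17] R. L. Graham, D. E. Knuth, and O. Patashnik, *Concrete Mathematics*, 2nd ed. Addison-Wesley, 1994.

[18] B. D. McKay, "Asymptotics for 0-1 matrices with prescribed line sums," in *Enumeration and Design*. Academic Press, 1984.

[19] P. R. Halmos, "Two subspaces," *Trans. Amer. Math. Soc.*, vol. 144, 1969.
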